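# Linear Programming Kernel Machines Have Polylogarithmically Many Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel classifiers with an $l_1$ penalty on their coefficients, such as the sparse double ramp SVM for classification with a reject option, are used because they are observed to keep few support vectors. We prove that they do, and we find the exact worst-case order for this class of methods. Take a Gaussian kernel of fixed width, $N$ inputs drawn from a bounded density on a cube in $\mathbb R^p$, and a penalty that is at least an inverse power of $N$. With high probability, for all labels and all Lipschitz losses at once, every local minimizer has $O((\log N/\log\log N)^{2p-1})$ support vectors. Linear programming regression attains this order. The standard SVM, in contrast, keeps a constant fraction of a noisy sample.

We also show that a suitably initialized and tuned double ramp algorithm reaches the minimax reject option risk with the fewest support vectors possible, both up to logarithmic factors. For separated classes we obtain the sharp exponent $p-1$. The density assumption can be relaxed to input dimension greater than $p-1$, and the result fails at dimension $p-1$.

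## 1 Introduction

A kernel classifier must store its support vectors and evaluate the kernel at each of them whenever it predicts. Their number therefore governs the cost of using it. This cost is highest on noisy data, which is also where one wants the option of rejecting an example.

Let $(x_1,y_1),\dots,(x_N,y_N)$ be i.i.d. in $\mathcal X\times\{\pm1\}$, where $\mathcal X=[-1,1]^p$, and let $\eta(x)=P(y=1\mid x)$. A reject option classifier $(f,\rho)$ rejects $x$ if $|f(x)|\le\rho$ and otherwise predicts the sign of $f(x)$. For a rejection cost $d\in(0,1/2)$, its loss is
$$L_d(yf(x),\rho)=\mathbb I_{\{yf(x)<-\rho\}}+d\,\mathbb I_{\{|f(x)|\le\rho\}}.$$
The risk $\mathcal R_d=\mathbb E L_d$ takes its minimum $\mathcal R_d^*$ at the rule that thresholds $\eta$ at $d$ and $1-d$ (Chow 1970).

For convex losses with a Hilbert norm penalty, sparseness is well understood. Steinwart (2003a) showed that the number of support vectors grows linearly in $N$ on noisy data. For the hinge loss and the Gaussian kernel he used analyticity to identify the limiting fraction as twice the Bayes risk (Steinwart 2003b). Bartlett and Tewari (2007) showed that estimating $\eta$ on a wider range costs still more support vectors. The reject option losses of Bartlett and Wegkamp (2008) and Grandvalet et al. (2008) accordingly target only the two thresholds.

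Linear programming (LP) machines instead penalize the $l_1$ norm of the coefficients (Bradley and Mangasarian 2000). Risk bounds are known for the hinge loss (Wu and Zhou 2005) and the ramp loss (Huang, Shi and Suykens 2014). Shah and Manwani (2018) introduced the sparse double ramp SVM (SDR-SVM), which learns a reject option classifier by successive linear programs. They bounded the risk of the global minimizer and demonstrated sparseness by experiments.

We know of no sublinear bound on the number of support vectors of these machines. The bounds of Zhang and Zhou (2010) involve the number of examples on the margin, which is unknown, or a matrix rank, which equals $N$ for the Gaussian kernel. Shi et al. (2019) proved that the fraction of nonzero coefficients decays polynomially, but for least squares with the nonconvex penalties $l_q$, $q<1$. Approximating the kernel matrix by one of low rank gives sparse *approximate* solutions and says nothing about the support of exact ones.

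The closest positive results concern maximum likelihood for Gaussian mixtures. Polyanskiy and Wu (2020) obtained $O(\log N)$ atoms on the line by counting zeros of an analytic function derived from the optimality conditions. In dimension $p$, the bound $O((\log N/\log\log N)^p)$ was proved by Jiang (2026) for a randomly reweighted likelihood when $p\ge2$, and by Han, Shen and Wu (2026) for the ordinary likelihood in a well-specified model. We also start from an analytic dual function. However, mixture atoms are critical points of that function, whereas support vectors need only lie on one of its level hypersurfaces. We must therefore count sample points on a hypersurface chosen after the sample is seen, and the answer has a different exponent.

### Our Contributions

Write $\Lambda=\log N/\log\log N$.

- We prove that $l_1$-penalized Gaussian kernel machines have $O(\Lambda^{2p-1})$ support vectors (Theorem 1). This covers every iterate of SDR-SVM, with no assumption on the labels.
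- We show that this order is attained (Theorem 6). For $p\ge2$ it exceeds the rank $O(\Lambda^p)$ that approximates the kernel matrix to polynomial precision.
- We bound the risk of the classifier that the algorithm actually computes. It can be made nearly minimax and nearly as sparse as possible at the same time (Corollaries 5 and 9).
- We determine the exponent for separated classes, and we show that our condition on the inputs cannot be weakened to dimension $p-1$ (Theorem 7).

Section 2 describes the algorithm. Section 3 gives the upper bounds, Section 4 examines their sharpness, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Proposed Approach

Let $\mathcal K(x,z)=e^{-\gamma\|x-z\|^2}$, with kernel matrix $\mathbf K$ and reproducing kernel Hilbert space $\mathcal H$.

### 2.1 Sparse Double Ramp SVM

Put $\psi(t)=[1-t]_+-[-1-t]_+$. The double ramp loss (Manwani et al. 2015) with slope parameter $\mu=1$ is
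$$L_{dr}(t,\rho)=d\,\psi(t-\rho)+(1-d)\,\psi(t+\rho).$$
SDR-SVM seeks $\Theta=(\alpha,b,\rho)$, with $\alpha\ge0$ and $\rho\ge1$, that minimizes
$$J(\Theta)=\lambda\sum_j\alpha_j+\frac1N\sum_iL_{dr}(y_if(x_i),\rho),\qquad f=\sum_j\alpha_jy_j\mathcal K(x_j,\cdot)+b.$$
The support vectors are the $x_j$ with $\alpha_j>0$.

A step of Shah and Manwani's algorithm replaces each subtracted term $[-1-t]_+$ by a linear piece that is active at the current iterate. It then solves the resulting linear program. Such a step never increases $J$. Our sparseness bounds allow any starting point. For the risk bound we use the following one.

**Algorithm 1.**

1. With $\epsilon=N^2\lambda$, let $h_0$ minimize $\epsilon\|h\|_{\mathcal H}^2+\frac1N\sum_i[1-y_ih(x_i)]_+^2$. Its optimality condition gives $h_0=\sum_i\alpha_i^0y_i\mathcal K(x_i,\cdot)$ with $\alpha^0_i=[1-y_ih_0(x_i)]_+/(N\epsilon)$.
2. Set $\Theta^{(0)}=(N\alpha^0,\,0,\,N(1-2d))$.
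3. Perform one or more LP steps and return the last iterate.

### 2.2 A General Form

We study local minimizers of
$$\lambda\|c\|_1+\Phi(\mathbf Kc)\tag{1}$$
over $\mathbb R^N$ or over an orthant, where $|\Phi(v)-\Phi(v')|\le\|v-v'\|_\infty$. The function $\Phi$ may depend on the data in any way and need not be convex.

Averages of hinge, ramp, logistic or absolute losses are of this form. So are $J$ and every LP step, once we put $c_j=\alpha_jy_j$ and freeze $b,\rho$ at their values in the solution. Another Lipschitz constant, or another $\mu$, only rescales $\lambda$.

## 3 Analysis

**Assumption 1.** There are $B,\tau>0$ such that every cube of side $r$ has probability at most $Br^{p-1+\tau}$ under the input distribution.

A bounded density gives $\tau=1$. Positive constants $C,c,C_1,\dots$ depend only on $p,B,\tau$ and on quantities declared fixed. We always take $N$ sufficiently large in terms of these.

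### 3.1 Number of Support Vectors

**Theorem 1 (Sparseness).** *Under Assumption 1 there is an event of probability at least $1-N^{-2}$, determined by the inputs alone, on which the following holds for all $\gamma,\lambda>0$, all $\Phi$ and every local minimizer of (1).*

*(a) With $\kappa=\gamma+\log(e+1/\lambda)$, the number of nonzero coefficients is at most*
$$C\,\kappa^p\,(\log N)^{p-1}\log(\kappa\log N).$$

*(b) Fix $a\ge1$. If $1/a\le\gamma\le a$ and $\lambda\ge N^{-a}$, this number is at most $C\Lambda^{2p-1}$.*

Since the event is uniform, the labels may be corrupted adversarially and the parameters may be chosen by cross-validation.

The proof has two ingredients. For $u\in\mathbb R^N$ let $g_u=\sum_iu_i\mathcal K(x_i,\cdot)$. The first ingredient is a form of the usual optimality condition.

**Proposition 2.** *For every local minimizer $c$ of (1) there is $u$ with $\|u\|_1\le1/\lambda$ and $g_u(x_j)=\operatorname{sgn}c_j$ whenever $c_j\ne0$.*

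*Proof.* Let $w$ vanish outside the support of $c$. Comparing $c$ with $c\pm tw$ for small $t>0$ gives $\lambda|\operatorname{sgn}(c)\cdot w|\le\|\mathbf Kw\|_\infty$. So $\mathbf Kw\mapsto\operatorname{sgn}(c)\cdot w$ is a well-defined functional of norm at most $1/\lambda$ on a subspace of $l_\infty^N$. Let $u$ represent a Hahn–Banach extension. Then $\mathbf Ku\cdot w=\operatorname{sgn}(c)\cdot w$ for all such $w$. ∎

The second ingredient is the main step. Let $\Delta_t=\{z\in\mathbb C^p:\max_j|z_j|\le t\}$ and $|F|_t=\max_{\Delta_t}|F|$. Let $\mathcal F(\nu,R)$ consist of the nonzero entire functions with real Taylor coefficients that satisfy $|F|_{R^3}\le R^\nu|F|_1$.

**Theorem 3 (Sample points on an analytic hypersurface).** *Under Assumption 1, with probability at least $1-N^{-2}$, for all integers $1\le\nu\le N$ and $3\le R\le N$, every $F\in\mathcal F(\nu,R)$ vanishes at no more than*
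$$C\,\nu^p\Big(\frac{\log N}{\log R}\Big)^{p-1}\frac{\log(\nu R\log N)}{\log R}$$
*of the points $x_1,\dots,x_N$.*

The proof is in Appendix A, and its idea is as follows. Zeros can have multiplicity of order $\nu$. To locate them to polynomial accuracy we therefore need a Taylor polynomial of degree $m\asymp\nu\log N/\log R$, which has about $m^p$ coefficients. But multiplying $F$ by a nonvanishing function preserves its zeros, and this freedom removes all but roughly $\nu m^{p-1}$ of the parameters.

*Proof of Theorem 1.* Put $\ell=\log(e+1/\lambda)$. By Proposition 2 it suffices to count the sample points at which $F=g_u\mp1$ vanishes, for any $u$ with $\|u\|_1\le e^\ell$. Since $|\mathcal K(x_i,z)|\le e^{\gamma\|\operatorname{Im}z\|^2}$,
$$|F|_t\le2e^{\ell+p\gamma t^2}.\tag{2}$$

(a) Let $s=1+\sqrt{(\ell+1)/\gamma}$. Then $|g_u(s,0,\dots,0)|\le1/e$, so $|F|_s\ge1/2$. By Hadamard's three circles theorem, $\log|F|_t$ is convex in $\log t$. Hence
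$$\frac{|F|_{27}}{|F|_1}\le\frac{|F|_{27s}}{|F|_s}\le e^{C\kappa}.$$
Apply Theorem 3 with $R=3$ and $\nu=\lceil C\kappa\rceil$. If $\nu>N$, the claim is trivial.

(b) We have
$$e^{\gamma t^2}F(t,0,\dots,0)=\sum_iu_ie^{-\gamma\|x_i\|^2}e^{2\gamma tx_{i1}}\mp e^{\gamma t^2}.$$
The coefficient of $t^{2j}$ therefore has modulus at least
$$\frac{\gamma^j}{j!}-e^\ell\frac{(2\gamma)^{2j}}{(2j)!}\ge\frac{\gamma^j}{j!}\big(1-e^\ell(4\gamma/j)^j\big).$$
For $j=\lceil4a\Lambda\rceil$ this is at least $N^{-C}$. Cauchy's inequality then gives $|F|_1\ge N^{-C}$. Take $R=\lfloor(\log N)^{1/6}\rfloor$. By (2), $|F|_{R^3}\le N^C$, so $F\in\mathcal F(\nu,R)$ with $\nu\le C\Lambda$. In Theorem 3 we now have $\log N/\log R\le C\Lambda$, and the last fraction is bounded. ∎

### 3.2 Excess Risk of the Computed Classifier

Define the approximation error
$$\mathcal A(\epsilon)=\inf_{h\in\mathcal H}\Big\{\epsilon\|h\|_{\mathcal H}^2+\mathbb E\big(h(x)-2\eta(x)+1\big)^2\Big\}.$$
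Let $\mathcal S=\{\Theta:J(\Theta)\le J(\Theta^{(0)})\}$. This set contains all iterates of Algorithm 1 and all global minimizers of $J$.

**Theorem 4.** *Fix $\gamma$ and $d$. For every distribution on $\mathcal X\times\{\pm1\}$ and every $\lambda\le N^{-3}$,*
$$\mathbb E\sup_{\Theta\in\mathcal S}\mathcal R_d(\Theta)-\mathcal R_d^*\le C\sqrt{\mathcal A(N^2\lambda)}+C\sqrt{\frac{\log^p(1/\lambda)\,\log N}{N}}.$$

The proof is in Appendix B. For fixed $s>0$, let $\mathcal C^s$ be the set of $\eta:\mathcal X\to[0,1]$ whose Hölder norm of order $s$ is at most 2.

**Corollary 5.** *Fix $\gamma$ and $d$, and let Assumption 1 hold. The sparseness bounds below hold with probability at least $1-N^{-2}$.*

*(a) With $\lambda=N^{-3}$, the expected risk of Algorithm 1 tends to $\mathcal R_d^*$ for every $\eta$. Its output has at most $C\Lambda^{2p-1}$ support vectors.*

*(b) Let $\eta\in\mathcal C^s$, $k=\lceil N^{1/(2s+p)}\rceil$ and $\lambda=N^{-k}$. The expected excess risk is at most $CN^{-s/(2s+p)}(\log N)^{(p+1)/2}$. The output has at most $CN^{p/(2s+p)}(\log N)^{2p}$ support vectors.*

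*Proof.* The sparseness bounds follow from Theorem 1. Since $\mathcal H$ is dense in $C(\mathcal X)$, we have $\mathcal A(1/N)\to0$, which proves (a).

For $\eta\in\mathcal C^s$, Jackson's theorem gives a polynomial $q$ of degree at most $k$ within $Ck^{-s}$ of $e^{\gamma\|x\|^2}(2\eta-1)$ on $\mathcal X$. Being bounded there, $q$ has coefficients of size at most $C^k$. The functions $x^\beta e^{-\gamma\|x\|^2}$ are orthogonal in $\mathcal H$, with squared norms $\beta!/(2\gamma)^{|\beta|}$ (Steinwart, Hush and Scovel 2006). Taking $h=qe^{-\gamma\|x\|^2}$ gives, for all $k\ge1$,
$$\mathcal A(\epsilon)\le Ck^{-2s}+\epsilon(Ck)^k.\tag{3}$$
In (b) the last term is $N^2(Ck/N)^k\le1/N$. Now apply Theorem 4. ∎

## 4 Sharpness Results

### 4.1 The Worst-Case Order

Theorem 1(b) cannot be improved, even for a linear program with a unique solution.

**Theorem 6.** *Let the inputs be uniform on $\mathcal X$. Let $\gamma=1$, fix $a\in(0,1]$, and let $0<\lambda\le N^{-a}$. With probability tending to one there are targets $t\in[-1,1]^N$ for which*
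$$\lambda\|w\|_1+\frac1N\|t-\mathbf Kw\|_1$$
*has a unique minimizer $w$, and this minimizer has at least $c\Lambda^{2p-1}$ nonzero coefficients.*

The proof is in Appendix C.

### 4.2 Separated Classes

**Theorem 7.** *Fix $\gamma$, $d$ and a distribution whose two classes lie in disjoint compact sets. There is $c_0>0$ such that, for $\lambda\le c_0/N$, the following holds with probability tending to one for every global minimizer of $J$.*

*(a) Under Assumption 1 it has at most $C(\log N)^{p-1}\log\log N$ support vectors.*

*(b) If $p\ge2$, $\gamma=1$ and the classes are uniform on two suitable concentric shells, it has at least $c\Lambda^{p-1}$ support vectors.*

*(c) If the shells in (b) are replaced by two suitable concentric spheres, it has at least $cN/(\log N)^p$ support vectors.*

The proof is in Appendix D. The inputs in (c) satisfy the inequality of Assumption 1 with $\tau=0$. So Theorem 1 fails at dimension $p-1$.

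### 4.3 Noisy Data

**Proposition 8.** *Fix $d$ and $s$, and let the inputs be uniform on $\mathcal X$. For every $k\ge2$ there is $\eta\in\mathcal C^s$ with the following property. If $f$ is a constant plus a combination of $k$ Gaussians, with arbitrary centers and any common width, then for every $\rho\ge0$,*
$$\mathcal R_d(f,\rho)-\mathcal R_d^*\ge c(k\log k)^{-s/p}.$$
*Moreover, every learning rule has worst-case expected excess risk at least $cN^{-s/(2s+p)}$ over $\mathcal C^s$.*

The proof is in Appendix E.

**Corollary 9.** *Both bounds in Corollary 5(b) are optimal up to powers of $\log N$. With $\lambda=N^{-3}$ and uniform inputs there is $\eta\in\mathcal C^s$, depending on $N$, for which Algorithm 1 keeps at least $c\Lambda^p/\log\log N$ support vectors with probability at least $1/2$.*

*Proof.* The first claim follows directly from Proposition 8. For the second, use Theorem 4 and (3) with $k=\lfloor\Lambda/2\rfloor$. By Markov's inequality, for each $\eta\in\mathcal C^s$ the excess risk is at most $C\Lambda^{-s}$ with probability at least $1/2$. Now apply Proposition 8 with $k=\lfloor c\Lambda^p/\log\log N\rfloor$ and $c$ small. ∎

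## 5 Conclusions

With a fixed Gaussian kernel, replacing the Hilbert norm by the $l_1$ norm of the coefficients reduces the number of support vectors from linear to polylogarithmic, without losing consistency. The reduction holds for every Lipschitz loss, and its exact worst-case order is $\Lambda^{2p-1}$.

The example attaining this order uses real targets chosen after the inputs are seen. For SDR-SVM with i.i.d. noisy labels and $\lambda=N^{-3}$, we have only located the worst-case exponent between $p$ and $2p-1$. Our results concern exact solutions in fixed dimension, and we have not tracked how the constants grow with $p$.

## A Proof of Theorem 3

We cover the zero set by a thin polynomial sublevel set, in the spirit of the auxiliary polynomials of Bombieri and Pila (1989). The polynomial comes from an approximate analogue of Weierstrass preparation. We then use the double sample argument of Vapnik and Chervonenkis (1971).

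Let $\Pi_k$ denote the real polynomials of total degree at most $k$. Let $T_kH$ be the Taylor polynomial of degree $k$ of an entire function $H$ at the origin. We use four standard facts.

- **(F1)** If $t\le s/2$, then $|H-T_kH|_t\le(t/s)^k|H|_s$. This follows from Cauchy's inequality for the homogeneous parts of $H$.
- **(F2)** If $Q\in\Pi_k$, then $|\partial_jQ|_t\le(k/t)|Q|_t$ and $|Q|_t\le3^{pk}\max_{[-t,t]^p}|Q|$. These are the Bernstein and Bernstein–Walsh inequalities, applied coordinatewise.
- **(F3)** Any $s$ polynomials of degree at most $k$ in $D$ real variables realize at most $(8eks)^D$ sign vectors in $\{-,0,+\}^s$ (Warren 1968; Pollack and Roy 1993).
- **(F4)** For $r\le1$, the points of $\mathcal X$ within distance $r$ of the real zero set of a nonzero polynomial of degree at most $k$ have volume at most $Ck^pr$ (Wongkew 1993).

Fix $\nu$ and $R$. Put
$$A=\Big\lceil\frac{2p+4}{\tau}\Big\rceil,\qquad r=N^{-A},\qquad m=\Big\lceil\frac{(2A+2)\nu\log N}{\log R}\Big\rceil,\qquad\varepsilon=R^{-m},\qquad\theta=\frac{(8pm)^{-\nu}}4.$$
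Let $n=\lceil C_1\nu\log(mR)/\log R\rceil$. We have $R^n\ge(mR)^{C_1\nu}$ and $(n+1)^{p/2}\le CR^n$. So a large enough $C_1$ ensures that
$$n\ge\nu+1,\qquad(m+n+1)^{p/2}R^{\nu-2n}\le\theta/3.\tag{4}$$
Also $n\le Cm$ and $2(m+n)\le N^2$.

Divide $\mathcal X$ into closed cubes of side $2r$, called cells. Let $F\in\mathcal F(\nu,R)$ be normalized by $|F|_1=1$.

**Step 1: $F$ is not small throughout any cell.** For $z\in\Delta_R$ we have $\Delta_1\subset z+\Delta_{2R}$ and $z+\Delta_{2R^2}\subset\Delta_{R^3}$. The function $\log\max_{z+\Delta_t}|F|$ is convex in $\log t$. It is nonnegative at $t=2R$ and at most $\nu\log R$ at $t=2R^2$. Its slope to the left of $2R$ is therefore at most $\nu$, which gives
$$\max_{z+\Delta_t}|F|\ge(t/2R)^\nu\qquad(0<t\le2R).\tag{5}$$

Let $z$ be the center of a cell and put $v=(r/2R)^\nu$. By (F1), the Taylor polynomial of $F$ of degree $2\nu$ at $z$ has error at most $(r/R^2)^{2\nu}R^\nu\le r^\nu v$ on $z+\Delta_r$. By (5) and (F2),
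$$\max_{\text{cell}}|F|\ge\big(9^{-p\nu}(1-r^\nu)-r^\nu\big)v\ge(r^2/R)^\nu>4\varepsilon.\tag{6}$$

**Step 2: multiplication by $F$ is bounded below.** Let $Q\in\Pi_m$ attain $|Q|_R$ at $z_0$, and let $\delta=1/(4pm)$. The polydisc $(1-\delta)z_0+\Delta_{\delta R}$ lies in $\Delta_R$, and (F2) gives $|Q|\ge|Q|_R/2$ on it. Applying (5) to this polydisc yields $|FQ|_R\ge2\theta|Q|_R$.

Put $P=T_nF$ and $E=F-P$. By (F1), $|E|_R\le R^{\nu-2n}\le\theta$. Hence
$$|PQ|_R\ge\theta|Q|_R\qquad(Q\in\Pi_m).\tag{7}$$

**Step 3: removing a nonvanishing factor.** Use the $L^2$ inner product of the uniform probability measure on the torus $|z_1|=\dots=|z_p|=R$. The monomials are orthogonal for it. Let $\pi$ be the orthogonal projection onto $P\Pi_m\subset\Pi_{m+n}$, and define a linear map $\mathcal T:\Pi_m\to\Pi_m$ by
$$P\cdot\mathcal TQ=\pi(EQ).$$
On $\Pi_{m+n}$, Cauchy–Schwarz bounds $|\cdot|_R$ by $(m+n+1)^{p/2}$ times the $L^2$ norm. So (7) and (4) give
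$$|\mathcal TQ|_R\le\theta^{-1}(m+n+1)^{p/2}|E|_R|Q|_R\le\tfrac13|Q|_R.$$
Thus $U=(I+\mathcal T)^{-1}1$ exists and satisfies
$$|U-1|_R\le\tfrac12,\qquad\pi(FU)=PU+P\,\mathcal TU=P.$$

Let $G=T_{m+n}(FU)$. Since $FU-G$ is orthogonal to $\Pi_{m+n}$, we also have $\pi G=P$. Therefore
$$G=P+W,\qquad0\ne P\in\Pi_n,\qquad W\in\Pi_{m+n},\qquad W\perp P\Pi_m.\tag{8}$$
By (F1), $|FU-G|_1\le\frac32R^{\nu-m-n}\le\varepsilon$. Hence the zeros of $F$ in $\mathcal X$ lie in
$$Z_G=\{x\in\mathcal X:|G(x)|\le\varepsilon\}.$$
Moreover $|G|\ge|F|/2-\varepsilon$ on $\mathcal X$. By (6), $|G|>\varepsilon$ somewhere in every cell.

Let $\mathcal G$ be the set of all polynomials of the form (8) that exceed $\varepsilon$ in modulus somewhere in every cell. This set depends on neither $F$ nor the sample. It remains to bound the number of sample points in $Z_G$ uniformly over $G\in\mathcal G$.

**Step 4: each $Z_G$ has small probability.** By continuity, a cell that meets $Z_G$ contains a zero of $G^2-\varepsilon^2$. This polynomial is nonzero and has degree at most $N^2$. By (F4) there are at most $CN^{2p}r^{1-p}$ such cells. Assumption 1 gives
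$$\Pr(x\in Z_G)\le CN^{2p}r^\tau\le N^{-3}.\tag{9}$$

**Step 5: the sets $Z_G$ have few traces.** Let $D_0=\dim\Pi_m$ and $D_1=\dim\Pi_{m+n}$, and put
$$D=\dim\Pi_n+D_1-D_0\le Cnm^{p-1}.$$
The condition $W\perp P\Pi_m$ is a linear system $\mathbf MW=0$. The $D_0\times D_1$ matrix $\mathbf M$ has rank $D_0$, and its entries are linear in $P$. Choose a set $I$ of $D_0$ columns with $\det\mathbf M_I\ne0$. Every solution then has the form
$$W_{I^c}=(\det\mathbf M_I)\,w,\qquad W_I=-\operatorname{adj}(\mathbf M_I)\,\mathbf M_{I^c}\,w,\qquad w\in\mathbb R^{D_1-D_0}.$$

There are at most $D_1^D$ choices of $I$. For fixed $I$ and $x$, the quantity $G(x)^2-\varepsilon^2$ is a polynomial of degree at most $2(D_0+1)$ in the $D$ parameters $(P,w)$. Since $D_1\le N^{2p}$, (F3) shows that the sets $Z_G$ cut out at most $N^{C_2D}$ subsets of any $N+N^2$ points.

**Step 6: double sampling.** Draw $N^2$ further independent inputs. The events below are semialgebraic in the inputs, hence measurable. Suppose that some $Z_G$ contains at least $k$ of the first $N$ points. By (9), with conditional probability at least $1/2$ it contains none of the new ones.

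Now permute all $N+N^2$ points at random. A given subset of size at least $k$ falls within the first $N$ positions with probability at most $N^{-k}$. By Step 5,
$$\Pr\big(\text{some }Z_G\text{ contains at least }k\text{ sample points}\big)\le2N^{C_2D-k}.$$
Take $k=\lceil C_2D\rceil+5$ and sum over the at most $N^2$ pairs $(\nu,R)$. Substituting the values of $m$ and $n$ in $D\le Cnm^{p-1}$ completes the proof. ∎

## B Proof of Theorem 4

As in Wu and Zhou (2005), a Hilbert norm solution serves as a feasible comparison point. Write $\mathcal R_{dr}$ and $\hat{\mathcal R}_{dr}$ for the true and empirical risks under $L_{dr}$. Put $m=2\eta-1$, and let a bar denote clipping to $[-1,1]$.

**Step 1: comparing the losses.** If $V$ is uniform on $[-1,1]$, then $\psi(t)=2\Pr(V>t)$. Hence
$$L_{dr}(yf,\rho)=2\,\mathbb E_VL_d(y(f+V),\rho).\tag{10}$$
Since $\rho\ge1$, at each $x$ the functions $f+V$ and $f$ make the same decision with probability at least $1/2$. Conditional excess risks are nonnegative, so
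$$\mathcal R_d(\Theta)-\mathcal R_d^*\le\mathcal R_{dr}(\Theta)-2\mathcal R_d^*.\tag{11}$$
This is the excess risk inequality of Shah and Manwani (2018) for $\mu=1$.

The three decisions have conditional risks $(1-m)/2$, $d$ and $(1+m)/2$, each $\frac12$-Lipschitz in $m$. Thresholding $h_0+V/N$ at $\pm(1-2d)$ would be optimal if $m$ equalled the clipped value of $h_0+V/N$. So (10) also gives
$$\mathcal R_{dr}(\Theta^{(0)})-2\mathcal R_d^*\le2\,\mathbb E_x|\bar h_0-m|+2/N.\tag{12}$$

**Step 2: uniform convergence.** Comparing $h_0$ with $0$ and using Cauchy–Schwarz gives $\sum_i\alpha_i^0\le1/\epsilon$. The penalty of $\Theta^{(0)}$ is therefore at most $1/N$. Consequently every $\Theta\in\mathcal S$ satisfies
$$\sum_j\alpha_j\le3/\lambda,\qquad\hat{\mathcal R}_{dr}(\Theta)\le\hat{\mathcal R}_{dr}(\Theta^{(0)})+1/N.$$
By (F1), $h_0$ and all these expansions lie within $1/N$ on $\mathcal X$ of polynomials in $\Pi_k$, where $k\le C\log(1/\lambda)$. Put $D=\dim\Pi_k$ and $\delta=\sqrt{D\log N/N}$.

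For $q\in\Pi_k$ and $t\in\mathbb R$, the sets $\{yq(x)<t\}$ and $\{|\bar q(x)-m(x)|>t\}$ form classes of VC dimension $O(D)$. Apply the VC inequality to them and integrate over $t$. It follows that the expected uniform deviation between empirical and true means is at most $C\delta$, both for $L_{dr}$ and for $|\bar q-m|$. Let $\|\cdot\|_N$ denote the empirical $L^2$ norm. With (11) and (12) we obtain
$$\mathbb E\sup_{\mathcal S}\mathcal R_d-\mathcal R_d^*\le2\,\mathbb E\|\bar h_0-m\|_N+C\delta.\tag{13}$$

**Step 3: the error of $h_0$.** Fix $h\in\mathcal H$ and let $\xi_i=y_i-m(x_i)$. We have $(y-\bar h_0)^2\le[1-yh_0]_+^2$ and $[1-yh]_+^2\le(y-h)^2$. The optimality of $h_0$ therefore gives
$$\|\bar h_0-m\|_N^2\le\|h-m\|_N^2+\epsilon\|h\|_{\mathcal H}^2+2\langle\xi,\bar h_0-m\rangle_N-2\langle\xi,h-m\rangle_N.$$
The last term has mean zero.

Condition on the inputs, and round the vectors $(\bar q(x_i))_i$, $q\in\Pi_k$, to multiples of $1/N$. By (F3) this produces at most $N^{CD}$ vectors $v$. One of them is within $2/N$ of $\bar h_0$ in each coordinate. Hoeffding's inequality and a union bound give a random variable $Z\ge0$ with $\mathbb EZ^2\le C\delta^2$ such that $\langle\xi,v-m\rangle_N\le Z\|v-m\|_N$ for all these $v$. Hence
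$$2\langle\xi,\bar h_0-m\rangle_N\le\tfrac12\|\bar h_0-m\|_N^2+CZ^2+C/N.$$
Taking expectations and optimizing over $h$ yields $\mathbb E\|\bar h_0-m\|_N^2\le2\mathcal A(\epsilon)+C\delta^2$. Substituting this in (13) proves the theorem. ∎

## C Proof of Theorem 6

We construct a dual function that is extremely flat on a thin spherical shell. We then perturb it until many constraints become active.

Put $n=\lfloor a\Lambda/50\rfloor$, $M=n^3$ and $\zeta=N^{-n}$. Then $n^n\le N^{a/50}$ and $n\log N=o(M)$. For a polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients.

**Step 1: representing polynomials.** Divide $\mathcal X$ into $(4pM^2)^p$ equal cubes. With probability tending to one, each holds at least half its expected number of inputs. For $Q\in\Pi_M$, Markov's polynomial inequality gives $\max_{\mathcal X}|\partial_jQ|\le M^2\max_{\mathcal X}|Q|$. So $|Q|$ is at least half its maximum on one whole cube, and
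$$|\partial^\beta Q(0)|\le\frac{CM^{2p+2|\beta|}}N\sum_i|Q(x_i)|.$$
By Hahn–Banach there are weights $|v_i|\le CM^{2p+2|\beta|}/N$ such that $\sum_iv_iQ(x_i)=2^{-|\beta|}\partial^\beta Q(0)$ for all $Q\in\Pi_M$.

Apply this to the Taylor polynomial of degree $M$ of $z\mapsto e^{2z\cdot x}$, whose error for $x,z\in\mathcal X$ is at most $C^M/M!$. For $|\beta|\le2n^2$ we get $|\sum_iv_ie^{2x_i\cdot x}-x^\beta|\le e^{-M}$. Define $u(x^\beta)_i=v_ie^{\|x_i\|^2}$, extend linearly to $q\in\Pi_{2n^2}$, and write $g[q]=g_{u(q)}$. Then
$$\|u(q)\|_\infty\le\frac{CM^{2p+2\deg q}}N\|q\|_1,\qquad\max_{\mathcal X}\big|g[q]-e^{-\|x\|^2}q\big|\le e^{-M}\|q\|_1.\tag{14}$$

**Step 2: a flat feasible point.** Let $T$ be the Taylor polynomial of $e^s$ at $s=1/4$ of degree $2n-1$. Lagrange's remainder gives
$$0\le1-e^{-s}T(s)\le\min\{1,(s-1/4)^{2n}\}\qquad(0\le s\le p).$$
Let $q_0=(1-\zeta)T(\|x\|^2)$, so that $\|q_0\|_1\le C$. By (14), $|g[q_0]|\le1$ on $\mathcal X$, and
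$$g[q_0]\ge1-3\zeta\quad\text{wherever }\big|\|x\|^2-\tfrac14\big|\le N^{-1/2}.\tag{15}$$
Also $\|u(q_0)\|_\infty\le Cn^{6p+24n}/N\le N^{a/2-1}$.

**Step 3: a large space of perturbations.** On the half-space where the last coordinate is positive, use the coordinates
$$\xi=4p\,x',\qquad\omega=\sqrt N\big(\|x\|^2-\tfrac14\big),$$
where $x'$ consists of the first $p-1$ coordinates. Let $\Sigma\subset\mathcal X$ be the region where $(\xi,\omega)\in[-1,1]^p$. Divide this coordinate cube as in Step 1. Each piece has probability at least $cN^{-1/2}M^{-2p}$. So, with probability tending to one, each contains an input.

Let $\mathcal V_0$ be the span of the polynomials $\xi^\beta\omega^j$ with $|\beta|\le n^2$ and $j\le n$. Then $\mathcal V_0\subset\Pi_{2n^2}$ and $\dim\mathcal V_0\ge cn^{2p-1}$. For $q\in\mathcal V_0$, Markov's polynomial inequality in $(\xi,\omega)$ gives $\max_\Sigma|q|\le2\max_{x_i\in\Sigma}|q(x_i)|$. Bound the coefficients in $(\xi,\omega)$ by (F2) and Cauchy's inequality, and return to the variable $x$. This gives
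$$\|q\|_1\le C^{n^2}N^{n/2}\max_{x_i\in\Sigma}|q(x_i)|.$$
Since $C^{n^2}N^{n/2}e^{-M}\to0$, the error in (14) can be absorbed on the left. Hence
$$\|q\|_1\le C^{n^2}N^{n/2}\max_{x_i\in\Sigma}|g[q](x_i)|.\tag{16}$$

**Step 4: passing to a vertex.** Define
$$\mathcal V=\Big\{q\in\mathcal V_0:\sum_{x_i\in\Sigma}g[q](x_i)=0\Big\},\qquad\mathcal P=\big\{q\in\mathcal V:|g[q_0+q](x_i)|\le1\text{ for all }i\big\}.$$
The polyhedron $\mathcal P$ contains $0$. For $q\in\mathcal P$, the values $g[q](x_i)$ with $x_i\in\Sigma$ are at most $3\zeta$ by (15), and they sum to zero. So their moduli are at most $3N\zeta$. By (16) and (14),
$$\|q\|_1\le C^{n^2}N^{1-n/2},\qquad\|u(q)\|_\infty\le C^{n^2}n^{6p+12n^2}N^{-n/2}\le1/N.$$
The last step uses $n^{12n^2}\le N^{0.24n}$ and $C^{n^2}=N^{o(n)}$.

Thus $\mathcal P$ is bounded and has a vertex $q$. At least $\dim\mathcal V$ constraints are active there, and they belong to distinct inputs. The vector $u=u(q_0+q)$ therefore satisfies
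$$\|u\|_\infty<\frac1{N\lambda},\qquad\|\mathbf Ku\|_\infty\le1,$$
and $|(\mathbf Ku)_j|=1$ on a set $S$ of at least $c\Lambda^{2p-1}$ indices.

**Step 5: the targets.** Put $w^*_j=(\mathbf Ku)_j/N$ for $j\in S$ and $w_j^*=0$ otherwise. Let $t=\mathbf Kw^*\in[-1,1]^N$. For any $w$,
$$\lambda\|w\|_1+\tfrac1N\|t-\mathbf Kw\|_1\ge\lambda\,w\cdot\mathbf Ku+\lambda\,u\cdot(t-\mathbf Kw)=\lambda\|w^*\|_1.$$
The inequality is strict unless $\mathbf Kw=t$. A Gaussian kernel matrix at distinct points is invertible, so $w^*$ is the unique minimizer. ∎

## D Proof of Theorem 7

**Step 1: reduction to a hard margin, and part (a).** Let $\Omega$ be the value of the linear program
$$\min_{\alpha\ge0,\,b}\ \sum_j\alpha_j\quad\text{subject to}\quad y_if(x_i)\ge1\text{ for all }i.\tag{17}$$
Since $\mathcal H$ is dense in $C(\mathcal X)$, some fixed $h\in\mathcal H$ has $yh(x)\ge1$ on both classes. Consider the element of $\mathcal H$ of least norm that satisfies these inequalities on the sample. By its optimality conditions, it is feasible for (17) and its coefficient sum equals its squared norm. So $\Omega\le\|h\|_{\mathcal H}^2$. Choose $c_0<d/\|h\|_{\mathcal H}^2$, which ensures $\lambda\Omega<d/N$.

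Doubling a solution of (17) and taking $\rho=1$ gives $J=2\lambda\Omega$. If a point $\Theta$ has $t=\min_iy_if(x_i)<2$, then
$$J(\Theta)\ge\lambda\Omega[t]_++\tfrac dN(2-[t]_+)>2\lambda\Omega.$$
So for every global minimizer, $(\alpha,b)/2$ solves (17). It suffices to study the solutions of (17).

LP duality and complementary slackness give $u$ with $\|u\|_1=\Omega\le C$ and $g_u(x_j)=y_j$ at every support vector. The proof of Theorem 1(a), with $\ell\le C$, now gives (a).

**Step 2: the examples.** Let $k(t,s)$ be the average of $\mathcal K(x,z)$ over $\|z\|=s$, for $\|x\|=t$. It is symmetric, and as a function of $(T,S)=(t^2,s^2)$ it is analytic with
$$k=e^{-T-S}\big(1+2TS/p+O(T^2S^2)\big).$$
Near the origin, $\partial_Sk<0$ and $\partial_T\partial_Sk>0$. Choose radii $0<r_1\le r_2<r_3\le r_4<1$ small enough for these inequalities to hold. On $[r_1,r_4]$, the function $\phi(t)=k(t,r_2)-k(t,r_3)$ then satisfies $0<\phi\le1$ and $\phi'\le-c$.

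Give each class probability $1/2$. The positive class is uniform on $r_1\le\|x\|\le r_2$, and the negative class is uniform on $r_3\le\|x\|\le r_4$. In (b) the four radii are distinct. In (c) we take $r_1=r_2$ and $r_3=r_4$.

Let $\sigma_i$ be the uniform distribution on the sphere of radius $r_i$. With probability tending to one, there are probability measures $\omega_1,\omega_2$ on the positive examples and $\omega_3$ on the negative examples such that
$$\Big|\int H\,d\omega_i-\int H\,d\sigma_i\Big|\le C\varepsilon|H|_2\quad\text{for all entire }H,\tag{18}$$
with $\varepsilon$ as follows.

- In (b), move each point of the sphere to the nearest example of its class. This gives $\varepsilon=N^{-1/(2p)}$.
- In (c), every point of each sphere is within $C(\log N/N)^{1/(p-1)}$ of an example on that sphere. A finite subset of a sphere with covering radius at most $c/M$ carries a nonnegative quadrature that is exact on $\Pi_M$ (Mhaskar, Narcowich and Ward 2001). With (F1), this gives $\varepsilon=2^{-M}$ for some $M\ge c(N/\log N)^{1/(p-1)}$.

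**Step 3: every solution is nearly constant on a sphere.** Put $\Omega^*=2/\phi(r_1)$. With a suitable offset, the function $\Omega^*k(r_1,\|x\|)$ has margin 1 on both classes. It equals $\Omega^*\int\mathcal K(z,x)\,d\sigma_1(z)$. Replacing $\sigma_1$ by $\omega_1$ and rescaling shows that $\Omega\le\Omega^*+C\varepsilon$.

Let $f$ solve (17). Both labels occur in the sample, so $|b|\le1+\Omega$ and $|f|_2\le C$. We have
$$\int f\,d\sigma_2-\int f\,d\sigma_3=\sum_j\alpha_jy_j\phi(\|x_j\|).$$
Therefore (18) gives
$$\int(f-1)\,d\omega_2+\int(-1-f)\,d\omega_3+\sum_j\alpha_j\big(\phi(r_1)-y_j\phi(\|x_j\|)\big)\le\Omega\phi(r_1)-2+C\varepsilon\le C\varepsilon.$$
Every integrand and summand on the left is nonnegative. Hence $\Omega\ge2-C\varepsilon$, and
$$\sum_{y_j=-1}\alpha_j+\sum_{y_j=1}\alpha_j(\|x_j\|-r_1)\le C\varepsilon,\qquad\int(f-1)^2\,d\omega_2\le C\varepsilon.$$

Drop the negative support vectors and project the positive ones radially onto the sphere of radius $r_1$. Their coefficients form a measure $\tilde\alpha$ of mass at least 1. The function $\tilde f=\int\mathcal K(z,\cdot)\,d\tilde\alpha(z)+b$ is within $C\varepsilon$ of $f$ on $\mathcal X$. Applying (18) to $(f-1)^2$ gives
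$$\int(\tilde f-1)^2\,d\sigma_2\le C\varepsilon.\tag{19}$$

**Step 4: this requires many atoms.** Regard spherical harmonics as functions of direction. For a harmonic $Y$ of degree $j\ge1$, the Funk–Hecke formula gives $\int(\tilde f-1)Y\,d\sigma_2=e_j\int Y\,d\tilde\alpha$, where
$$e_j=e^{-r_1^2-r_2^2}\,\Gamma(p/2)\,(r_1r_2)^{1-p/2}I_{j+p/2-1}(2r_1r_2)\ge e^{-Cj\log(j+1)}.$$
The inequality keeps only the first term of the Bessel series.

Suppose that $\tilde\alpha$ has $n$ atoms. By counting dimensions, there is a polynomial $Q$ of degree at most $t$, where $1\le t\le Cn^{1/(p-1)}$, that vanishes at the atoms and has $\int Q^2\,d\sigma_1=1$. On the sphere, write $Q^2=1+\sum_{j=1}^{2t}Y_j$ with $Y_j$ harmonic of degree $j$. Then $\|Y_j\|_{L^2}\le\max|Q|\le Ct^{p/2}$. By (19) and Cauchy–Schwarz,
$$0=\int Q^2\,d\tilde\alpha\ge1-e^{Ct\log(t+1)}\sqrt\varepsilon.$$
So $t\log(t+1)\ge c\log(1/\varepsilon)$. This gives $n\ge c\Lambda^{p-1}$ in (b) and $n\ge cN/(\log N)^p$ in (c). ∎

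## E Proof of Proposition 8

Divide $\mathcal X$ into $n^p$ equal cubes with centers $z_{\mathbf j}$, $\mathbf j\in\{0,\dots,n-1\}^p$, where $n\ge2$. Fix a smooth nonzero function $\chi\ge0$ supported in $(-1,1)^p$. For a sign vector $\sigma$, put
$$\eta_\sigma(x)=1-d+c_1n^{-s}\sum_{\mathbf j}\sigma_{\mathbf j}\,\chi\big(n(x-z_{\mathbf j})\big).$$
For small $c_1$ we have $\eta_\sigma\in\mathcal C^s$ and $1/2\le\eta_\sigma\le1-d/2$.

Call a decision at a point of cube $\mathbf j$ wrong if it is $+1$ while $\sigma_{\mathbf j}=-1$, or is not $+1$ while $\sigma_{\mathbf j}=1$. A wrong decision has conditional excess risk at least $|\eta_\sigma(x)-(1-d)|$.

For any $z$, the values of $f-\rho$ at the points $z+2\mathbf j/n$ have the form
$$b'+w_0^{\|\mathbf j\|^2}\sum_{i=1}^ka_i\prod_{l=1}^pw_{il}^{\,j_l}.$$
These are $n^p$ fixed polynomials of degree at most $2pn^2$ in $(p+1)k+2$ parameters. By (F3) they realize at most $n^{Ck}$ sign vectors, over all $f$, $\rho$ and $z$.

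For a uniformly random $\sigma$, a given vector of decisions has at most $n^p/4$ wrong entries with probability at most $e^{-n^p/8}$. Choose $n$ with $n^p\asymp k\log k$ and $n^{Ck}e^{-n^p/8}<1$. Then there is a $\sigma$ for which every $(f,\rho)$ is wrong at a quarter or more of the points $z+2\mathbf j/n$, for every $z$ in the first cube. Integrating over $z$ shows that the excess risk is at least $cn^{-s}$. This proves the first claim.

For the second claim take $n=\lceil N^{1/(2s+p)}\rceil$. Changing one sign of $\sigma$ changes the law of the sample by at most $Cc_1^2Nn^{-2s-p}\le1/2$ in Kullback–Leibler divergence, provided $c_1$ is small. On the corresponding cube, the excess risks of any classifier under the two signs sum to at least $cn^{-s-p}$. Assouad's lemma, summed over the $n^p$ cubes, gives the lower bound $cn^{-s}$. ∎
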